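# Exact Efficiency Bounds after Directionally Stable Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen et al. (2026) derive a semiparametric efficiency bound for a scalar target after an adaptive experiment. Their one-step estimator attains it under directional stability together with a remainder condition. We determine what is attainable without the remainder condition. Consider Gaussian linear experiments of dimension $d\to\infty$, $d=o(\sqrt T)$, that are full-matrix stable at a slow rate and directionally stable at rate $\delta$. Put $\kappa=\delta\sqrt d$ and let $\zeta\sim\mathcal N(0,1)$. In units of the semiparametric bound, the minimax mean squared error is asymptotically $\mathbb E(|\zeta|+\kappa)^2$ if the policy is unknown, and $\mathbb E(|\zeta|+\kappa/\sqrt2)^2$ if it is known. The one-step estimator attains the first value. In both models the semiparametric bound is attainable if and only if $\kappa\to0$.

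## 1 Introduction

When actions depend on past outcomes, the design matrix is correlated with the noise. Lai and Wei (1982) showed that in fixed dimension this is harmless for least squares, provided the design matrix is asymptotically deterministic. For a scalar target, Shen et al. (2026) weaken this to *directional stability*: only the empirical Riesz representer of the target has to stabilize. They let the dimension grow and prove a convolution theorem with the same form of bound as for independent data.

Their normality theorem for the one-step estimator also assumes that a product of two nuisance errors is negligible. If the representer stabilizes at relative rate $\delta$ and the nuisances are fitted by least squares, this assumption reads $\kappa:=\delta\sqrt d\to0$. The product comes from the Cauchy–Schwarz inequality, so one might hope to remove it by regularization, by higher-order corrections, or by using the logging policy.

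**Main message: no estimator avoids the product remainder, and its cost can be computed exactly.** Relative to the semiparametric bound, the minimax mean squared error is asymptotically

$$
\mathbb E(|\zeta|+\kappa)^2\quad\text{(policy unknown)},\qquad\qquad \mathbb E\big(|\zeta|+\kappa/\sqrt2\big)^2\quad\text{(policy known)}.
$$

The lower bounds use designs that are full-matrix stable on every trajectory. When the policy is unknown, the one-step estimator remains minimax, constant included, even where it misses the semiparametric bound. Knowing the policy leaves the canonical gradient unchanged, yet it divides $\kappa$ by exactly $\sqrt2$.

**Relation to prior work.** Under unrestricted adaptivity, Khamaru et al. (2021) prove lower bounds of order $d\log T$ for the self-normalized squared error of one coordinate, building on the construction of Lattimore (2023). Lin et al. (2023) give bounds in terms of the number of adaptively chosen coordinates. These results impose no stability and hold up to constants or logarithms. Fan et al. (2025) prove stability of LinUCB, and Li and Simchi-Levi (2026) study efficiency in sequential experiments through average propensities. We know of no earlier result showing that the efficiency bound of a stable design can be unattainable.

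Several ideas come from elsewhere. Robins and Ritov (1997) showed that knowing the design can matter in high dimension without changing the efficiency bound. Aligning a query with the estimation error is the Gaussian example of Dwork et al. (2015). Elder (2016) uses error-correcting codes to concentrate posterior uncertainty in one direction. Our construction also uses Wyner's (1975) soft covering (see Cuff, 2013) and a discrete form of stochastic localization (Eldan, 2013), steered to preserve given integrals as in Eldan et al. (2022).

We prove three results.

- **Error envelopes.** We bound the error of two one-step estimators. The factor $\sqrt2$ comes from a bound on the diameter of the posterior that is uniform over priors (Sections 3–4).
- **A convolution theorem.** Under a least favorable design and prior, the error of every estimator contains an independent component close to $\zeta+\kappa\operatorname{sign}\zeta$, with $\kappa/\sqrt2$ in place of $\kappa$ if the policy is known (Section 5).
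- **Exact bounds.** The two sides match, both for mean squared error and for the width of confidence intervals (Section 5).

### 1.1 Data and Statistical Models

**Data.** In round $t\le T$, a policy $g$ chooses a feature vector $\varphi_t\in\mathbb R^d$ from past observations and independent randomness. It then observes

$$
Y_t=\varphi_t^\top\beta+\varepsilon_t ,
$$

where $\varepsilon_t\sim\mathcal N(0,1)$ is independent of $\varphi_t$ and of the past. We identify actions with their features, as in the LinUCB application of Shen et al., and accordingly read their Assumption 1 as a spanning condition. We do not impose their Assumption 6, which makes the noise Gaussian conditionally on the entire design.

**Statistical models.** The coefficient $\beta\in\mathbb R^d$ is unknown. In the *unknown-policy model*, which is that of Shen et al., one estimator must serve every policy in a given class. In the *known-policy model*, the estimator may depend on $g$.

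### 1.2 Sequence of Target Estimands

The target is $\Psi=\nu^\top\beta$ for a known $\nu\ne0$. All quantities may depend on $T$, and limits are taken as $T\to\infty$.

**Notation.** We write $|x|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. Let $\widehat\Sigma=T^{-1}\sum_t\varphi_t\varphi_t^\top$ and $\bar\Sigma=\mathbb E\widehat\Sigma$. The semiparametric variance bound of Shen et al. is $\bar\sigma^2/T$, where $\bar\sigma^2=\nu^\top\bar\Sigma^{-1}\nu$.

## 2 Directional Stability at a Given Rate

Fix a positive definite matrix $\widetilde\Sigma$ and let $\widetilde\sigma^2=\nu^\top\widetilde\Sigma^{-1}\nu$. The empirical and stabilized Riesz representers are $\widehat\alpha(\varphi)=\nu^\top\widehat\Sigma^{-1}\varphi$ and $\widetilde\alpha(\varphi)=\nu^\top\widetilde\Sigma^{-1}\varphi$. Let $P_T$ be the empirical measure.

**Definition 1.** The class $\mathcal G(\delta,\rho)$ consists of the policies for which, almost surely,

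$$
\|\widehat\alpha-\widetilde\alpha\|_{L^2(P_T)}\le\delta\,\widetilde\sigma
\qquad\text{and}\qquad
\big\|\widetilde\Sigma^{-1/2}\widehat\Sigma\widetilde\Sigma^{-1/2}-I\big\|_{\rm op}\le\rho. \tag{1}
$$

For a fixed policy the laws under different $\beta$ are equivalent, so membership does not depend on $\beta$. The rate $\delta$ is normalized as in Proposition 2 of Shen et al.

**Assumption 1.** $0<\delta\le\rho\to0$, $\ \rho\sqrt d\to\infty$, and $d^2/T\to0$.

The quantity $\kappa=\delta\sqrt d$ may tend to zero, stay bounded, or diverge. We put $\kappa_*=\kappa$ in the unknown-policy model and $\kappa_*=\kappa/\sqrt2$ in the known-policy model.

**Remark 1.** Every policy in $\mathcal G(\delta,\rho)$ satisfies the stability Assumptions 4 and 11 of Shen et al., and $\bar\sigma^2/\widetilde\sigma^2=1+O(\rho)$. Hence the standardized error

$$
\operatorname{Err}(\widehat\Psi):=\sqrt T\,(\widehat\Psi-\Psi)/\widetilde\sigma
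$$

has semiparametric variance bound $1+o(1)$.

**Normalization.** After a linear change of coordinates and a rescaling of $\nu$, we may assume $T\widetilde\Sigma=I$ and $\nu=e_1$. We do so from now on. Write

$$
G=\sum_t\varphi_t\varphi_t^\top,\qquad b=\sum_t\varphi_tY_t,\qquad S=\sum_t\varphi_t\varepsilon_t,\qquad U=(G-I)e_1 .
$$

Then $\operatorname{Err}(\widehat\Psi)=\widehat\Psi-\beta_1$, and (1) becomes

$$
\|U\|_{G^{-1}}\le\delta,\qquad \|G-I\|_{\rm op}\le\rho. \tag{2}
$$

## 3 One-Step Estimators

Given a representer $\alpha$ and a preliminary estimate $\widehat\beta$, the one-step estimator is $\nu^\top\widehat\beta+P_T[\alpha(\varphi)(Y-\varphi^\top\widehat\beta)]$.

With $\alpha=\widehat\alpha$ we obtain the estimator of Shen et al. with an unpenalized representer. It equals least squares for every $\widehat\beta$. We call it $\widehat\Psi^{\rm os}$, and

$$
\operatorname{Err}(\widehat\Psi^{\rm os})=S_1-U^\top G^{-1}S. \tag{3}
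$$

With $\alpha=\widetilde\alpha$ we obtain $b_1-U^\top\widehat\beta$. More generally, for any statistic $c$ let $\widehat\Psi^{c}=b_1-c$, so that

$$
\operatorname{Err}(\widehat\Psi^{c})=S_1+(U^\top\beta-c). \tag{4}
$$

In the known-policy model we choose $c$ according to $g$.

## 4 Asymptotic Analysis

**Theorem 1 (Error envelopes).** *Under Assumption 1, on an extension of the probability space there are $\zeta\sim\mathcal N(0,1)$ and $\Delta\ge0$, with $\mathbb E\Delta^2=o((1+\kappa)^2)$ uniformly over $g\in\mathcal G(\delta,\rho)$ and $\beta\in\mathbb R^d$, such that:*

1. *$|\operatorname{Err}(\widehat\Psi^{\rm os})|\le|\zeta|+\kappa+\Delta$.*
2. *For a statistic $c$ that depends on $g$ but not on $\beta$, $\ |\operatorname{Err}(\widehat\Psi^{c})|\le|\zeta|+\kappa/\sqrt2+\Delta$.*

A draw from the posterior lies at distance about $\sqrt d$ from the least squares estimate. The triangle inequality therefore puts two draws within about $2\sqrt d$ of each other. The second part of the theorem rests on the following improvement to $\sqrt{2d}$, the value for a flat prior.

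**Proposition 1 (Posterior diameter).** *Let $\rho\le24^{-2}$ and $g\in\mathcal G(\delta,\rho)$. Draw $\beta$ from any finitely supported prior, run the experiment, and draw $\beta'$ from the posterior. With $r^2=2d(1+50\sqrt\rho)$,*

$$
\mathbb P\big(|\beta-\beta'|^2>r^2+x\big)\le e^{-\sqrt\rho\,x/2}\qquad\text{for all }x\ge0 .
$$

Thus two posterior draws almost never form a markedly obtuse angle at the least squares estimate. This resembles Talagrand's (2003) positivity principle for overlaps in spin glasses.

*Proof sketch of Theorem 1.* Adding a little independent noise makes $S$ exactly Gaussian, and part 1 follows from (3). By Proposition 1, the posterior of $U^\top\beta$ essentially lies in an interval of length $\delta\sqrt{2d}$. Taking $c$ to be its midpoint gives part 2 on average under any prior. A minimax argument removes the prior. Appendix A gives the full proofs.

## 5 Efficiency Theory

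To *measure* a vector $z$ means to observe $z^\top\beta$ plus independent $\mathcal N(0,1)$ noise. This adds $zz^\top$ to the Gram matrix. The main construction is a nearly deterministic design that reduces the possible parameters to $k$ distant candidates, without revealing which one is true.

**Proposition 2 (Hiding a label).** *Fix $k\ge2$ and $v\in(0,1)$. Let $n\to\infty$ and $\omega\to\infty$ with $\omega=o(\sqrt n)$. There exist priors $\pi_1,\dots,\pi_k$ on a centered ball of radius $O(\sqrt n)$ in $\mathbb R^n$, an adaptive scheme of $O(\omega^3n^2)$ measurements with data $D$, statistics $c_1(D),\dots,c_k(D)\in\mathbb R^n$, and a law $Q$, such that:*

1. *The Gram matrix always lies between $I$ and $(1+\omega/\sqrt n)I$.*
2. *For each $j$, if the parameter $\eta$ is drawn from $\pi_j$, then the law of $(D,\eta)$ is within $o(1)$ in total variation of the law of $(D,c_j(D))$ under $D\sim Q$.*
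3. *Under $Q$, $\ |c_i-c_j|^2/n\to2v$ in probability for all $i\ne j$.*

The law $Q$ does not depend on $j$. Letting $v\uparrow1$ shows that the constant $2$ in Proposition 1 is sharp. The proof is in Appendix B.

**Theorem 2 (Convolution theorem).** *Let Assumption 1 hold, fix $\epsilon\in(0,1/2)$, and put $\kappa'=(1-2\epsilon)\kappa_*$. For all large $T$ there exist*

- *in the known-policy model, one policy in $\mathcal G(\delta,\rho)$ and a prior on $\beta$;*
- *in the unknown-policy model, a prior on pairs $(g,\beta)$ with $g\in\mathcal G(\delta,\rho)$,*

*with the following property. For every estimator $\widehat\Psi$, the law of $\operatorname{Err}(\widehat\Psi)$ is within $5\epsilon$ in total variation of the law of*

$$
\zeta+\kappa'\operatorname{sign}\zeta+V,
$$

*where $\zeta\sim\mathcal N(0,1)$ and $V$ is independent of $\zeta$.*

*Proof sketch.* Proposition 2 hides a sign in two candidates at distance nearly $\sqrt{2d}$. Tilting the measurement of the target by $\delta$ along their difference shifts it by an undetectable $\pm\kappa/\sqrt2$. An unknown policy can have the parameter built in, and can then use antipodal candidates at distance nearly $2\sqrt d$.

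To give the shift the sign of the noise, the policy first measures the target under a large hidden mask. It then learns only whether the hidden sign agrees with the sign of the noise. A final measurement cancels the mask and installs the tilt. Appendix C gives the full proof.

**Theorem 3 (Exact efficiency bounds).** *Under Assumption 1, with $g$ ranging over $\mathcal G(\delta,\rho)$ and $\beta$ over $\mathbb R^d$,*

$$
\inf_{\widehat\Psi}\ \sup_{g}\ \sup_\beta\ \mathbb E\operatorname{Err}(\widehat\Psi)^2=(1+o(1))\,\mathbb E(|\zeta|+\kappa)^2,
$$

$$
\sup_{g}\ \inf_{\widehat\Psi}\ \sup_\beta\ \mathbb E\operatorname{Err}(\widehat\Psi)^2=(1+o(1))\,\mathbb E\big(|\zeta|+\kappa/\sqrt2\big)^2 .
$$

*The first value is attained by $\widehat\Psi^{\rm os}$.*

*Moreover, fix $\alpha\in(0,1/2)$ and $C>0$, and let $z$ be the $1-\alpha/2$ normal quantile. In either model, intervals of half-width $C(z+\kappa_*)\widetilde\sigma/\sqrt T$ with asymptotic coverage at least $1-\alpha$, uniformly in $(g,\beta)$, exist if $C>1$ and do not exist if $C<1$.*

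In particular, the semiparametric bound is attainable over $\mathcal G(\delta,\rho)$ exactly when $\delta\sqrt d\to0$.

**Remark 2 (Size of the loss).** We have $\mathbb E(|\zeta|+\kappa_*)^2=1+2\sqrt{2/\pi}\,\kappa_*+\kappa_*^2$. The loss is thus of first order in $\kappa_*$, whereas a deterministic bias of that size would cost only $\kappa_*^2$.

When $\kappa\to\infty$, the rate itself is lost. Take $\widetilde\sigma=1$ in the original coordinates, $d\asymp T^{0.4}$ and $\delta=\rho=T^{-0.1}$. The whole design matrix then stabilizes at a polynomial rate on every trajectory. Yet the minimax error is of order $T^{-0.4}$, even for a known policy.

**Remark 3 (Regularity of the examples).** In the original coordinates, the policies of Theorem 2 satisfy $\varphi_t^\top\widetilde\Sigma^{-1}\varphi_t\le4d$, and the priors are supported on $\|\beta\|_{\widetilde\Sigma}=O(\sqrt{d/T})$. The Lindeberg conditions of Shen et al. therefore hold. For $\widetilde\Sigma=I/(4d)$, the features lie in the unit ball and $|\beta|\to0$.

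The construction satisfies (2) with slack. The features can therefore be rounded to a sufficiently fine finite grid, at a cost of $o(1)$ in total variation on the support of the prior.

## 6 Discussions

Directional stability identifies the semiparametric bound, and its rate relative to $d^{-1/2}$ decides whether that bound can be reached. Over the classes studied here, no choice of penalties and no other estimator can dispense with the remainder condition of Shen et al. Their recommendation of the one-step estimator survives, however: without knowledge of the policy it is asymptotically minimax for every $\kappa$.

Our lower bounds carry over to any larger class of directionally stable designs, but the matching upper bounds use full-matrix stability. We do not determine the constants when $d\gtrsim\sqrt T$ or $\rho=O(d^{-1/2})$. The known-policy estimator comes from a minimax argument and is not explicit. Finally, these are worst-case statements over policies, and a particular algorithm such as LinUCB may allow better inference.

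# Appendix

- Appendix A proves Proposition 1 and Theorem 1.
- Appendix B proves Proposition 2.
- Appendix C proves Theorems 2 and 3.

Throughout, $\gamma_t$ is the density of $\mathcal N(0,tI)$ and $\gamma=\gamma_1$.

## A Asymptotic analysis of the one-step estimators

Let $g\in\mathcal G(\delta,\rho)$. Put $\tau=1+\rho$ and $H=\tau I-G$, so that $0\preceq H\preceq2\rho I$. Let $\xi_0\sim\mathcal N(0,I)$ be independent of everything else.

**Lemma 1 (Gaussian completion).** *Under every $\beta$, $\ S^+:=S+H^{1/2}\xi_0\sim\mathcal N(0,\tau I)$.*

*Proof.* Let $S^{(t)}$ and $G^{(t)}$ be the partial sums of $S$ and $G$. For $a\in\mathbb R^d$, the process $\exp(ia^\top S^{(t)}+a^\top G^{(t)}a/2)$ is a bounded martingale. Hence

$$
\mathbb Ee^{ia^\top S^+}=\mathbb Ee^{ia^\top S-a^\top Ha/2}=e^{-\tau|a|^2/2}.\qquad\square
$$

**Lemma 2 (Posterior diameter without adaptivity).** *Let $\beta\sim\pi$, let $Z\mid\beta\sim\mathcal N(\beta,I_d)$, and draw $\beta'$ from the posterior given $Z$. For $0<\lambda\le1/24$,*

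$$
\mathbb E\,e^{\lambda|\beta-\beta'|^2}\le e^{2\lambda d+96\lambda^2d}.
$$

*Proof.* Let $p$ be the density of $Z$. The law of $(\beta,\beta',Z)$ is

$$
\pi(d\beta)\,\pi(d\beta')\,\frac{\gamma(z-\beta)\gamma(z-\beta')}{p(z)}\,dz. \tag{5}
$$

Put $\xi=Z-\beta$, $\xi'=Z-\beta'$ and $\bar\xi=(\xi+\xi')/2$. Both $\xi$ and $\xi'$ are standard normal. Fix $t>0$, let $h\sim\mathcal N(0,tI)$ be independent, and define

$$
A_1=\frac{p(Z+h)}{p(Z)},\qquad
A_2=\frac{p(Z)}{p(Z+h)}\cdot\frac{\gamma(\xi+h)\gamma(\xi'+h)}{\gamma(\xi)\gamma(\xi')}\cdot\frac{\gamma_t\big(h-2t(\bar\xi+h)\big)}{\gamma_t(h)} .
$$

Integrating over $Z$ gives $\mathbb EA_1=1$. To compute $\mathbb EA_2$, use (5) and substitute $z'=z+h$. The only factor still depending on $h$ is $\gamma_t\big(h-2t(z'-(\beta+\beta')/2)\big)$, which integrates to one. What remains is (5) in the variable $z'$. So $\mathbb EA_2=1$.

Expanding the Gaussian densities gives

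$$
A_1A_2=\exp\big(|h|^2-2t|\bar\xi+h|^2\big).
$$

By Cauchy–Schwarz, $\mathbb E\sqrt{A_1A_2}\le1$. Jensen's inequality in $h$ then yields

$$
\mathbb E\exp\big\{t(d/2-|\bar\xi|^2)\big\}\le e^{t^2d}. \tag{6}
$$

By the parallelogram law,

$$
|\beta-\beta'|^2-2d=2(|\xi|^2-d)+2(|\xi'|^2-d)+4(d/2-|\bar\xi|^2).
$$

Apply Hölder's inequality with three equal exponents. For the first two factors use $\mathbb Ee^{t(\chi^2_d-d)}\le e^{2t^2d}$ with $t=6\lambda\le1/4$. For the third use (6) with $t=12\lambda$. The resulting exponent is $(72+72+144)\lambda^2d/3=96\lambda^2d$. $\square$

**Proof of Proposition 1.** The policy factors cancel from the likelihood, so the posterior is $\pi_D(dx)\propto e^{b^\top x-x^\top Gx/2}\pi(dx)$.

Let $b^+=b+H\beta+H^{1/2}\xi_0=\tau\beta+S^+$. By Lemma 1, $Z=b^+/\tau$ has law $\mathcal N(\beta,I/\tau)$ given $\beta$. The posterior given $Z$ alone is $\pi_Z(dx)\propto e^{(b^+)^\top x-\tau|x|^2/2}\pi(dx)$. Therefore $\pi_Z=(w/\bar w)\,\pi_D$, where

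$$
w(x)=\exp\Big\{\xi_0^\top H^{1/2}(x-\beta)-\tfrac12\|x-\beta\|_H^2\Big\},\qquad \bar w=\int w\,d\pi_D .
$$

Averaging over $\xi_0$ only, we have $\mathbb E_{\xi_0}\bar w=1$. By Cauchy–Schwarz,

$$
\mathbb E_{\xi_0}\big[w(x)/\bar w\big]\ge\big(\mathbb E_{\xi_0}\sqrt{w(x)}\big)^2=e^{-\|x-\beta\|_H^2/4}\ge e^{-\rho|x-\beta|^2/2}.
$$

Take $\lambda=\sqrt\rho$ and $\lambda'=\lambda-\rho/2$, and draw $\beta''\sim\pi_Z$. The last display and Lemma 2, applied to $\sqrt\tau\beta$, give

$$
\mathbb Ee^{\lambda'|\beta-\beta'|^2}\le\mathbb Ee^{\lambda|\beta-\beta''|^2}\le e^{2\lambda d(1+48\lambda)}\le e^{\lambda'r^2}.
$$

The last step uses $(1-\lambda/2)(1+50\lambda)\ge1+48\lambda$ for $\lambda\le1/24$. Markov's inequality and $\lambda'\ge\lambda/2$ finish the proof. $\square$

**Proof of Theorem 1.**

*Step 1: Part 1.* Put $\zeta=S_1^+/\sqrt\tau$. By Lemma 1 and $H\preceq2\rho I$, uniformly in $(g,\beta)$,

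$$
\mathbb E(S_1-\zeta)^2=o(1),\qquad \mathbb E(|S|-\sqrt d)^2=o(d). \tag{7}
$$

By (2), $|U^\top G^{-1}S|\le\delta|S|/\sqrt{1-\rho}$. Part 1 now follows from (3).

*Step 2: A bound under every prior.* By (2), $|U|\le\delta':=\delta\sqrt{1+\rho}$. Put $B=U^\top\beta$ and

$$
a=\delta'r/2=(1+o(1))\,\kappa/\sqrt2 .
$$

Consider the loss $(|B-c|-a)_+^2$, which is convex in $c$.

Fix a finitely supported prior. Let $c$ be the smallest solution of

$$
\mathbb E\big[(B-c-a)_+^2\mid\text{data}\big]=\mathbb E\big[(c-a-B)_+^2\mid\text{data}\big],
$$

and call the common value $q$. A solution exists by continuity, and $c$ is a bounded statistic.

Let $B'=U^\top\beta'$, $x=(B-c-a)_+$ and $y=(c-a-B')_+$. If both $x$ and $y$ are positive, then $x+y=B-B'-2a$. Hence, in all cases,

$$
16x^2y^2\le(B-B'-2a)_+^4\le\delta'^4\big(|\beta-\beta'|^2-r^2\big)_+^2 .
$$

Given the data, $x$ and $y$ are independent. Taking expectations and integrating the tail in Proposition 1 gives $16\,\mathbb Eq^2\le8\delta'^4/\rho$. The Bayes risk of $c$ is therefore

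$$
2\,\mathbb Eq\le\sqrt2\,\delta'^2/\sqrt\rho<R:=2\delta'^2/\sqrt\rho .
$$

Since $d\sqrt\rho\to\infty$, we have $R=o(\kappa^2)$.

*Step 3: Removing the prior.* Let $\mathbb P_0$ be the law of the data at $\beta=0$, and let $K_\beta$ be the set of $c\in L^2(\mathbb P_0)$ with risk at most $R$ at $\beta$. Each $K_\beta$ is convex. It is closed by Fatou's lemma and the equivalence of the laws, hence weakly closed. The set $K_0$ is bounded, hence weakly compact.

Let $F\ni0$ be a finite set of parameters. The vectors in $\mathbb R^F$ that dominate the risk vector of some statistic form a convex set. If this set did not contain $(R,\dots,R)$, a separating hyperplane would give a prior on $F$ under which every bounded statistic has Bayes risk at least $R$. That contradicts Step 2.

So the sets $K_\beta$ have the finite intersection property, and some $c$ lies in all of them. For this $c$, (4) gives

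$$
|\operatorname{Err}(\widehat\Psi^c)|\le|S_1|+a+(|B-c|-a)_+ ,
$$

and the last term has second moment at most $R$ at every $\beta$. Together with (7), this proves part 2. $\square$

## B Hiding a label in a stable design

We prove Proposition 2 for a random codebook and fix the codebook at the end.

**Step 1: The priors.** Put

$$
J=-\tfrac n2\log(1-v),\qquad h=\sqrt{\omega n},\qquad M=\lceil e^{J+h}\rceil .
$$

The codebook $\mathcal C$ consists of independent vectors $x_{j,m}\sim\mathcal N(0,\frac v{1-v}I_n)$ for $j\le k$ and $m\le M$. Let $\pi_j$ be uniform on $x_{j,1},\dots,x_{j,M}$.

Since $\log M=O(n)$, a union bound gives a constant $K=K(v)$ such that the event $\mathcal B=\{\max_{j,m}|x_{j,m}|^2\le Kn\}$ has probability tending to one.

Define the information density

$$
\Lambda(x,z)=\log\frac{\gamma(z-x)}{\gamma_{1/(1-v)}(z)} .
$$

We use two Gaussian facts.

- **(F1)** If $x$ has the codeword law and $Z\mid x\sim\mathcal N(x,I)$, then $\Lambda(x,Z)$ has mean $J$ and variance $vn$.
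- **(F2)** For fixed $z$, the function $e^{\Lambda(\cdot,z)}$ is the density of $\mathcal N(vz,vI)$ with respect to the codeword law.

**Step 2: The scheme.** First measure $e_1,\dots,e_n$, obtaining $Z\sim\mathcal N(\eta,I)$. Then perform up to $L=\lceil\omega^3n\rceil$ sweeps, with step size $a=\omega/(L\sqrt n)$.

After $l$ sweeps, let $\pi_{j,l}$ be the posterior under the prior $\pi_j$, and let $\bar\eta_{j,l}$ be its mean. Let $\mathcal A_l$ be the affine hull of these $k$ means, and let $\Pi_l$ be the orthogonal projection onto the directions perpendicular to $\mathcal A_l$. The next sweep measures $\sqrt a\,\Pi_le_1,\dots,\sqrt a\,\Pi_le_n$. It returns a vector with law $\mathcal N(\sqrt a\,\Pi_l\eta,I)$ and adds $a\Pi_l$ to the Gram matrix. Since $La=\omega/\sqrt n$, property 1 holds.

Let $P_j$ be the joint law of codebook, parameter and data when $\eta\sim\pi_j$. Define $Q$ as follows. The vector $Z$ has density $\gamma_{1/(1-v)}$ and is independent of $\mathcal C$. Each sweep has conditional law $\mathcal N(\sqrt a\,\Pi_l\bar\eta_{j,l},I)$. By the choice of $\Pi_l$, this law does not depend on $j$.

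**Step 3: The data do not reveal $j$.** The density of $(\mathcal C,Z)$ under $P_j$ relative to $Q$ is $M^{-1}\sum_me^{\Lambda(x_{j,m},Z)}$. Under $Q$, given $Z$, the summands are independent with mean one.

Split each summand according to whether $\Lambda>J+h/2$. By (F1) and Chebyshev's inequality, the average of the upper parts has expectation at most $4/\omega$. The average of the lower parts has conditional variance at most $e^{J+h/2}/M\le e^{-h/2}$. So the density is within $8/\omega+e^{-h/4}$ of one in $L^1(Q)$.

Now fix $\mathcal C\in\mathcal B$ and the past. Under $P_j$, the next sweep is a Gaussian location mixture. Its $\chi^2$-divergence from the corresponding law under $Q$ is

$$
\iint\exp\big\{a\langle\Pi_l(x-\bar\eta_{j,l}),\,\Pi_l(x'-\bar\eta_{j,l})\rangle\big\}\,\pi_{j,l}(dx)\,\pi_{j,l}(dx')-1\le(4aKn)^2 .
$$

Indeed, the exponent has mean zero and absolute value at most $4aKn\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$.

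The conditional Kullback–Leibler divergences $\mathrm{KL}_l$ of the sweeps therefore satisfy

$$
\sum_{l<L}\mathrm{KL}_l\le16La^2K^2n^2\le16K^2/\omega. \tag{8}
$$

By the chain rule and Pinsker's inequality, the laws of $(\mathcal C,\text{data})$ under $P_j$ and $Q$ are within $o(1)$ in total variation.

**Step 4: The parameter approaches $\mathcal A_l$.** Under $P_j$, let $m^*$ be the index of the true codeword. The other codewords are independent of $(\eta,Z)$. By Jensen's inequality, (F2) and (F1), for large $n$ the conditional entropy of $m^*$ given $(\mathcal C,Z)$ is

$$
\mathbb E\log\Big(1+\sum_{m\ne m^*}e^{\Lambda(x_{j,m},Z)-\Lambda(\eta,Z)}\Big)\le\mathbb E\log\big(1+Me^{-\Lambda(\eta,Z)}\big)\le h+\sqrt n+2\le2h .
$$

Given the codebook and the past, the mutual information between $m^*$ and the next sweep equals

$$
\frac a2\int|\Pi_l(x-\bar\eta_{j,l})|^2\,\pi_{j,l}(dx)-\mathrm{KL}_l .
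$$

The expected sum of these informations is at most the entropy above. Also $|\Pi_l(x-\bar\eta_{j,l})|=\operatorname{dist}(x,\mathcal A_l)$. With (8), this gives

$$
\frac1L\sum_{l<L}\mathbb E_{P_j}\big[\operatorname{dist}(\eta,\mathcal A_l)^2\,\mathbf 1_{\mathcal B}\big]\le\frac{5h}{aL}=\frac{5n}{\sqrt\omega}.
$$

Summing over $j$, we find a deterministic $l^*<L$ at which this expectation is $o(n)$ for every $j$. Stop after $l^*$ sweeps and let $D$ be the data. Let $c_j(D)$ be a mode of $\pi_{j,l^*}$.

**Step 5: Plausible codewords are equidistant.** Call a codeword $x$ *plausible* if $\Lambda(x,Z)\ge J-h$. By (F1), the true codeword is plausible with $P_j$-probability at least $1-1/\omega$.

Fix $\epsilon'>0$ and two distinct indices, with codewords $x$ and $x'$. By (F2), the $Q$-probability that both are plausible and $\big||x-x'|^2-2vn\big|>\epsilon'n$ is at most

$$
e^{-2(J-h)}\,\mathbb P\big(2v|\chi^2_n-n|>\epsilon'n\big)\le2e^{-2(J-h)-c'n},
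$$

where $c'=c'(\epsilon')>0$. There are at most $4k^2e^{2J+2h}$ pairs, and $h=o(n)$. So, with $Q$-probability tending to one, all pairs of distinct plausible codewords have squared distance $(2v+o(1))n$.

**Step 6: Each posterior is nearly a point mass.** Given $(\mathcal C,D)$, draw $\eta_j,\eta_j'\sim\pi_{j,l^*}$ independently for each $j$. Under $P_j$, each of the two draws has the same joint law with $(\mathcal C,D)$ as the true parameter. By Steps 3–5, with $Q$-probability tending to one, all $2k$ draws are plausible and lie within $o(\sqrt n)$ of $\mathcal A_{l^*}$.

Suppose that, on this event and that of Step 5, $\eta_j\ne\eta_j'$. Project $\eta_1,\dots,\eta_k,\eta_j'$ onto $\mathcal A_{l^*}$. We obtain $k+1$ points with all squared distances $(2v+o(1))n$. Their $k$ differences from one of the points have Gram matrix $vn(I_k+\mathbf 1\mathbf 1^\top+o(1))$, which is nonsingular. This is impossible, because $\dim\mathcal A_{l^*}\le k-1$.

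Hence $Q(\eta_j=\eta_j')\to1$. The mass of the mode is at least the conditional probability that two draws coincide, so $\pi_{j,l^*}(\{c_j\})\to1$ in $Q$-probability. By Step 3 the same holds under $P_j$, so $P_j(\eta=c_j)\to1$. Together with Steps 3 and 5, this gives properties 2 and 3 on average over the codebook.

Finally, the finitely many errors involved have expectation $o(1)$ over $\mathcal C$. By Markov's inequality, some codebook in $\mathcal B$ makes all of them $o(1)$. Fix it. $\square$

## C Efficiency Theory

### C.1 Proof of Theorem 2

Choose $\omega\to\infty$ so slowly that $\omega=o(\rho\sqrt d)$ and $\omega^3d^2=o(T)$. Put $v=1-\epsilon$ and $\lambda=\sqrt\rho$. Constants in $O(\cdot)$ may depend on $\epsilon$.

Split $\beta=(\theta,\eta^{(1)},\eta^{(2)})$, where $\theta=\Psi$ and the two blocks have dimensions $n_1=d-1-n_2$ and $n_2=\lfloor\epsilon d\rfloor$. Steps 1–5 treat the known-policy model.

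**Step 1: The prior.** Put $N=\lceil1/\epsilon\rceil$ and $N'=\lceil4/\epsilon^2\rceil$. Draw independently

$$
\theta\sim\mathrm{Unif}\big[0,(1+\kappa)/\epsilon\big],\qquad
\mu\sim\mathrm{Unif}\{2\kappa',4\kappa',\dots,2N\kappa'\},\qquad
s\sim\mathrm{Unif}\{\pm1\}.
$$

Let $\ell=\lfloor(\theta+\mu)/\epsilon\rfloor\bmod N'$. Given these variables, draw the two blocks independently from the priors of Proposition 2. For $\eta^{(1)}$ use $k=2$ and the label $s$. For $\eta^{(2)}$ use $k=2NN'$ and the label $(s,\mu,\ell)$. This prior is supported on $|\beta|=O(\sqrt d)$.

**Step 2: Functions of the labels become linear functionals.** Run the scheme of Proposition 2 on each block, and let $D$ be the combined data.

Consider a block of dimension $n$, with candidates $c_1,\dots,c_k$ and average $\bar c$. By property 3, the Gram matrix of the vectors $(c_j-\bar c)/\sqrt{vn}$ converges in probability to $I_k-\mathbf 1\mathbf 1^\top/k$. Its kernel always contains $\mathbf 1$. So there is an event $\mathcal E$, determined by $D$ and of probability tending to one, on which the following holds in both blocks. For every function $f$ of the label, with average $\bar f$, there is a vector $w_f$ supported on the block such that

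$$
w_f^\top(c_j-\bar c)=f(j)-\bar f\quad\text{for all }j,\qquad |w_f|^2\le\frac{1+o(1)}{vn}\sum_j(f(j)-\bar f)^2. \tag{9}
$$

Here the $o(1)$ is deterministic. Thus $w_f^\top c_j$ equals $f(j)$ plus an offset that can be computed from the data. We subtract these offsets from all observations below.

Let $u$ be the vector (9) for the function $\kappa's$ on the first block. For large $T$,

$$
|u|\le(1+o(1))\,\kappa'\sqrt{\frac2{vn_1}}=(1+o(1))\,\frac{1-2\epsilon}{1-\epsilon}\,\delta\le(1-\epsilon)\delta .
$$

Let $w$ be the vector (9) for the function $\mu$ on the second block. Then $|w|=O(\delta)$.

**Step 3: The last three measurements.** For $y\in\mathbb R$, let $\widehat s(y,\ell)\in\{\pm1\}$ be the sign of the representative of $y-\epsilon\ell$ modulo $N'\epsilon$ in $[-N'\epsilon/2,N'\epsilon/2)$. Off $\mathcal E$, the policy measures $e_1$ and stops. On $\mathcal E$ it does the following.

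1. Measure $\sqrt{1-\lambda}\,(e_1+w)$. Let $y_1$ be the result divided by $\sqrt{1-\lambda}$.
2. Measure the vector $w'$ given by (9) for the function $(s,\mu,\ell)\mapsto\omega s\,\widehat s(y_1,\ell)$. Let $y_2$ be the result and $\chi\in\{\pm1\}$ its sign.
3. Measure $\sqrt\lambda\,\big(e_1+w+(\chi u-w)/\lambda\big)$. Let $y_3$ be the result divided by $\sqrt\lambda$.

Every choice depends only on the fixed codebooks and past observations. So this is a single policy, independent of the parameter.

**Step 4: The policy belongs to $\mathcal G(\delta,\rho)$.** On $\mathcal E$ we have $G_{11}=1$ and

$$
U=(1-\lambda)w+\lambda w+\chi u-w=\chi u .
$$

Off $\mathcal E$ we have $U=0$. Since $|w'|=O(\omega/\sqrt d)$, the lower right $(d-1)\times(d-1)$ block of $G-I$ has norm

$$
O\big(\omega/\sqrt d+\omega^2/d+\delta^2/\lambda\big)=o(\rho).
$$

Hence, on every trajectory and for large $T$,

$$
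\|G-I\|_{\rm op}\le(1-\epsilon)\delta+o(\rho)<\rho,\qquad \|U\|_{G^{-1}}\le\frac{(1-\epsilon)\delta}{\sqrt{1-\rho}}<\delta .
$$

To measure $z$, play $z/\sqrt m$ for $m=\max\{1,\lceil T|z|^2/(4d)\rceil\}$ rounds and divide the sum of the outcomes by $\sqrt m$. The residuals within these rounds are independent noise, which we treat as randomization of the estimator. Each feature satisfies $T|\varphi_t|^2\le4d$. The number of rounds used is at most

$$
\frac{T\operatorname{tr}G}{4d}+O(\omega^3d^2)\le T .
$$

The remaining rounds play $0$.

**Step 5: The convolution.** By property 2, at a cost of $o(1)$ in total variation we may assume that $D$ is independent of $(\theta,\mu,s)$ and that each block equals the candidate of its label. On $\mathcal E$ we then have

$$
y_1=\theta+\mu+\zeta_1,\qquad y_2=\omega s\,\widehat s(y_1,\ell)+\zeta_2,\qquad y_3=\theta+\mu+\frac{\kappa'\chi s-\mu}{\lambda}+\zeta_3 .
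$$

The noises $\zeta_1,\zeta_2,\zeta_3$ are centered normal with variances $1/(1-\lambda)$, $1$ and $1/\lambda$. They are independent of each other and of $(D,\theta,\mu,s)$.

Modulo $N'\epsilon$, the number $y_1-\epsilon\ell$ equals $\zeta_1$ plus a number in $[0,\epsilon)$. So $\widehat s(y_1,\ell)=\operatorname{sign}\zeta_1$ whenever $\epsilon<|\zeta_1|<1/\epsilon$, which fails with probability at most $2\epsilon$. Since $\omega\to\infty$, we also have $\chi=s\,\widehat s(y_1,\ell)$ with probability $1-o(1)$.

Define

$$
W=\zeta_1+\kappa'\operatorname{sign}\zeta_1,\quad X=\theta+W,\quad \mu'=\mu-\kappa'\operatorname{sign}\zeta_1,\quad s'=s\operatorname{sign}\zeta_1,\quad \zeta_3'=\zeta_3-\zeta_1 .
$$

Outside an event of probability $2\epsilon+o(1)$,

$$
y_1=X+\mu',\qquad y_2=\omega s'+\zeta_2,\qquad y_3=y_1-\mu'/\lambda+\zeta_3' .
$$

The data, including the features played, are then a fixed function of $\Xi=(D,X,\mu',s',\zeta_2,\zeta_3')$. Consequently

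$$
\operatorname{Err}(\widehat\Psi)=W+V,
$$

where $V=\widehat\Psi-X$ is a function of $\Xi$ and of the estimator's randomization.

Given $\zeta_1$, the six components of $\Xi$ are independent. The laws of $D$, $s'$ and $\zeta_2$ do not depend on $\zeta_1$. The other three are close in total variation to laws that do not depend on $\zeta_1$:

- The law of $X$ is within $\epsilon|W|/(1+\kappa)$ of that of $\theta$. This bound has mean at most $\epsilon$.
- The law of $\mu'$ is within $1/N\le\epsilon$ of that of $\mu-\kappa'$.
- The law of $\zeta_3'$ is within $\sqrt\lambda\,|\zeta_1|$ of that of $\zeta_3$. This bound has mean $o(1)$.

So, at a further cost of $2\epsilon+o(1)$, we may take $\Xi$ independent of $\zeta_1$. Replacing $\zeta_1$ by a standard normal costs $o(1)$. The total cost is $4\epsilon+o(1)\le5\epsilon$, uniformly over estimators.

**Step 6: The unknown-policy model.** Only the first block changes. Draw $\eta^{(1)}\sim\mathcal N(0,\frac v{1-v}I)$ independently of everything else, and measure each of its coordinates once to obtain $Z$. The residual $\xi=\eta^{(1)}-vZ$ has law $\mathcal N(0,vI)$ and is independent of $Z$. Put

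$$
u=\kappa's\,\xi/|\xi|^2 .
$$

Then $u^\top\eta^{(1)}=\kappa's+v\,u^\top Z$. By the symmetry of $\xi$, the pair $(Z,u)$ is independent of $(\theta,\mu,s)$. We include this pair in $D$, so that $v\,u^\top Z$ is again a computable offset.

Now $\kappa'=(1-2\epsilon)\kappa$, so $|u|/\delta\to(1-2\epsilon)/(1-\epsilon)$ in probability. In the definition of $\mathcal E$, replace the condition on the first block by $|u|\le(1-\epsilon)\delta$.

Building a fixed value of $(\eta^{(1)},s)$ into the formula for $u$ gives a policy. By Step 4, it belongs to $\mathcal G(\delta,\rho)$. We thus have a prior on pairs $(g,\beta)$, and Step 5 applies unchanged. Restricting this prior to $|\eta^{(1)}|=O(\sqrt d)$ costs $o(1)$ in total variation. $\square$

### C.2 Proof of Theorem 3

**Mean squared error.** The upper bounds follow from Theorem 1 and the triangle inequality in $L^2$.

For the lower bounds, let $W=\zeta+\kappa'\operatorname{sign}\zeta$. By Theorem 2 we can couple so that $\operatorname{Err}(\widehat\Psi)=W+V$ with probability at least $1-5\epsilon$. Let $p_\pm$ be the conditional probability of this equality given $V$, $|\zeta|$ and $\operatorname{sign}\zeta=\pm1$. Then $\mathbb E[1-\min(p_+,p_-)]\le10\epsilon$. The Bayes risk is at least

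$$
\tfrac12\,\mathbb E\big[p_+(V+|W|)^2+p_-(V-|W|)^2\big]\ge\mathbb E\big[\min(p_+,p_-)\,W^2\big]\ge\mathbb EW^2-\sqrt{10\epsilon\,\mathbb EW^4}.
$$

We have $\mathbb EW^4\le24(\mathbb EW^2)^2$ and $\mathbb EW^2\ge(1-2\epsilon)^2\,\mathbb E(|\zeta|+\kappa_*)^2$. Divide by $\mathbb E(|\zeta|+\kappa_*)^2$, let $T\to\infty$, and then let $\epsilon\downarrow0$.

**Intervals.** If $C>1$, center the interval at the estimator of Theorem 1. It fails to cover with probability at most

$$
\mathbb P(|\zeta|>z)+\mathbb P\big(\Delta>(C-1)(z+\kappa_*)\big)=\alpha+o(1).
$$

If $C<1$, take $\epsilon\le(1-C)/2$ and consider a fixed interval of half-width $C(z+\kappa_*)$. If it misses one of the half-lines $(-\infty,-\kappa')$ and $(\kappa',\infty)$, it contains $W$ with probability at most $1/2$. Otherwise it contains $[-\kappa',\kappa']$. Deleting this gap leaves an interval for $\zeta$ of half-width at most $Cz$.

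Apply Theorem 2 to the center of the confidence interval and condition on $V$. The coverage under the prior is at most

$$
\max\big\{1/2,\ \mathbb P(|\zeta|\le Cz)\big\}+5\epsilon ,
$$

which is less than $1-\alpha$ for small $\epsilon$. $\square$
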